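# On Exact Conditions and Sharp Bounds for Negative Weights in Directed Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed signed graph on $N$ nodes is called stable if zero is a simple eigenvalue of its Laplacian matrix and the other eigenvalues have positive real parts. First, one pair of nodes of a stable graph is perturbed by negative weights in a fixed ratio. The admissible magnitudes are determined exactly. They form at most $\lfloor N/2\rfloor$ intervals, and for every $N$ this number is attained by perturbing a graph with positive weights. Secondly, stable strongly connected graphs with any number of negative edges are considered. A necessary and sufficient condition is given for stability to persist whenever strongly connected positive subnetworks are attached at single nodes. Thirdly, a graph whose positive part is strongly connected is shown to be stable if, across every cut, the negative flux in both directions is at most $(1-e^{-2})/N$ times the positive flux in one direction. The constant $1-e^{-2}$ cannot be increased.

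## 1. Introduction

In many social and engineered networks, an agent updates its state from the differences between that state and the states of its neighbors. Cooperation corresponds to a positive weight and antagonism to a negative one. The agents agree asymptotically from every initial state exactly when the Laplacian matrix has a simple zero eigenvalue and all other eigenvalues in the open right half-plane. We then call the graph *stable*.

For undirected graphs, stability is a question of semidefiniteness. The tolerable negative weights are well understood through spanning trees and electrical networks [2, 3, 4].

Less is known for directed graphs. Mukherjee and Zelazo [5] bounded the perturbation of one edge by a gain margin, which they evaluated for acyclic graphs and cycles. The closest work to ours is that of Ahmadizadeh, Shames, Martin and Nešić [1], who perturb one pair of nodes of a stable signed graph by negative weights proportional to $\delta$. They prove a necessary condition at frequency zero and a sufficient condition $\delta<\delta^*$, where $\delta^*$ comes from a search over frequencies. The two coincide if the critical frequency is zero.

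For several negative edges, Shi, Altafini and Baras [6] obtained consensus in a discrete-time model when the negative weight is small. They noted that it is unclear whether their bound is a critical value for directed graphs. Further sufficient conditions use eventual positivity or the symmetric part of the Laplacian [7, 8]. The test by the symmetric part is not necessary, even for weight-balanced graphs [7, Examples 1 and 2].

Our results strengthen [1, Theorems 1–3] in three ways.

1. Under the hypotheses of [1], Theorem 1 determines all admissible $\delta$, with no assumption on the critical frequency. The interval $[0,\delta^*)$ is the first of up to $\lfloor N/2\rfloor$ intervals. The description and the upper bound follow from classical root counting [9]. The new part is that graphs with positive weights attain the bound for every $N$. In general, therefore, no threshold on $\delta$ is both necessary and sufficient.

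2. A threshold appears when stability is required regardless of the cooperative subnetworks attached at individual nodes. Theorem 2 characterizes this property for strongly connected graphs with arbitrarily many negative edges. For a class of unperturbed graphs that includes all strongly connected graphs with positive weights, Theorem 3 gives the exact threshold for one edge. It also combines these thresholds into a sufficient condition for many edges.

3. For graphs whose positive part is strongly connected, Theorem 4 gives a sufficient condition in terms of cuts, again for arbitrarily many negative edges. Its constant $1-e^{-2}$ is optimal for ordinary stability.

Section 2 fixes the notation. Section 3 poses the questions and proves the main results. Section 4 treats opinion dynamics on a ring, and Section 5 concludes. Three lemmas are proved in the appendices.

## 2. Preliminaries and Graph Notation

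We write $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the standard basis vectors, $\mathrm i$ for the imaginary unit, and $t_+=\max(t,0)$. Inequalities between vectors are entrywise.

A signed graph $\mathcal G$ has a node set $\mathcal V$ of size $N\ge2$ and real weights $a_{jk}$, $j\ne k$. The pair $(j,k)$ is an edge if $a_{jk}\neq0$. The graph is strongly connected if every node can be reached from every other along directed edges of either sign. Its Laplacian matrix $L$ is given by
$$[Lx]_j=\sum_k a_{jk}(x_j-x_k).$$
The Laplacian of a single edge $(u,v)$ of weight one is $\Delta_{uv}=\mathbf e_u(\mathbf e_u-\mathbf e_v)^T$. We call $\mathcal G$, or $L$, *stable* if
$$0=\lambda_1(L)<\Re\lambda_2(L)\le\dots\le\Re\lambda_N(L).\tag{1}$$
Let the rows of $Q\in\mathbb R^{(N-1)\times N}$ be an orthonormal basis of $\mathbf 1^\perp$. The reduced Laplacian $\bar L=QLQ^T$ satisfies $\det(sI+L)=s\det(sI+\bar L)$.

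For a real vector $p$ with $p^TL=0$ and for $x\in\mathbb C^N$, put
$$E_p(x):=\sum_{j,k}p_ja_{jk}|x_j-x_k|^2=2\Re\big(x^*\operatorname{diag}(p)Lx\big).\tag{2}$$
The equality follows from $2\Re(\bar x_j(x_j-x_k))=|x_j-x_k|^2+|x_j|^2-|x_k|^2$. The last two terms cancel in the sum because $p^TL=0$. Note also that $E_p(x)=E_p(\Re x)+E_p(\Im x)$.

**Definition 1.** An *extension* of $\mathcal G$ is the union of $\mathcal G$ with pairwise disjoint graphs $\mathcal K_j$, $j\in\mathcal V$. Each $\mathcal K_j$ is strongly connected, has positive edge weights, and shares exactly the node $j$ with $\mathcal G$. It may consist of $j$ alone. We call $\mathcal G$ *robustly stable* if all its extensions, including $\mathcal G$ itself, are stable.

**Definition 2.** The graph $\mathcal G$ is *definite* if there is $p>0$ such that $p^TL=0$ and $E_p(y)>0$ for every nonconstant $y\in\mathbb R^N$.

By the Perron–Frobenius theorem, every strongly connected graph with positive edge weights is definite. The next lemma uses the standard Lyapunov argument for consensus; compare [7, 10].

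**Lemma 1.** *Suppose that $p>0$, $p^TL=0$ and $E_p\ge0$. If $\mathcal G$ is stable, then it is robustly stable. Moreover, every definite graph is robustly stable.*

*Proof.* Let $L'$ be the Laplacian of an extension. Scale the positive left null vector of each $\mathcal K_j$ so that it equals $p_j$ at $j$. Together these vectors form a vector $p'>0$ with $p'^TL'=0$. The form $E_{p'}$ is the sum of $E_p$ and the nonnegative forms of the $\mathcal K_j$.

Let $L'x=\lambda x$ with $x\neq0$ and $\Re\lambda\le0$. By (2), $E_{p'}(x)\le0$, so each of these forms vanishes at $x$. Hence $x$ is constant on each $\mathcal K_j$. Its restriction to $\mathcal V$ is therefore an eigenvector of $L$ for $\lambda$ at which $E_p$ vanishes. If $\mathcal G$ is stable, or is definite with vector $p$, it follows that $x$ is constant and $\lambda=0$. Finally, $L'x=\mathbf 1$ has no solution because $p'^T\mathbf 1>0$. Thus zero is algebraically simple. ∎

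## 3. Problem Formulation and Results

Subsection 3.1 concerns one pair of nodes in a fixed graph. Subsections 3.2 and 3.3 allow any number of negative edges.

### 3.1. Perturbing one pair of nodes with negative weights

**Question 1.** Let $\mathcal G_1$ be a stable signed graph with Laplacian $L_1$. Let $u\ne v$, and let $q_{uv},q_{vu}\ge0$ be not both zero. What is the set $\mathcal D$ of all $\delta\ge0$ for which
$$L(\delta)=L_1-\delta(q_{uv}\Delta_{uv}+q_{vu}\Delta_{vu})$$
is stable?

Following [1], define
$$r(\omega)=(\mathbf e_u-\mathbf e_v)^TQ^T(\bar L_1-\mathrm i\omega I)^{-1}Q(q_{uv}\mathbf e_u-q_{vu}\mathbf e_v).$$
The perturbation has rank one, so the matrix determinant lemma gives
$$\det(sI+\bar L(\delta))=A(s)-\delta B(s),\qquad r(\omega)=\frac{B(-\mathrm i\omega)}{A(-\mathrm i\omega)}.\tag{3}$$
Here $A$ is monic of degree $N-1$ and has all its zeros in $\Re s<0$. The polynomial $B$ has degree $N-2$ and leading coefficient $q_{uv}+q_{vu}$.

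Consequently $|A(\mathrm i\omega)|^2\,\Im r(\omega)$ is an odd polynomial of degree exactly $2N-3$. It has at most $N-2$ positive zeros, counted with multiplicity. Let $0=\omega_0<\dots<\omega_k$ be its distinct nonnegative zeros, and put $\omega_{k+1}=\infty$. Let $\sigma_l=\pm1$ be the sign of $\Im r$ on $(\omega_l,\omega_{l+1})$, put $\sigma_{-1}=0$, and define
$$\nu(\delta)=\sum_{0\le l\le k:\ \delta r(\omega_l)>1}(\sigma_l-\sigma_{l-1}).$$

**Theorem 1.** *In the setting of Question 1, the following statements hold.*

1. *A number $\delta\ge0$ belongs to $\mathcal D$ if and only if $\nu(\delta)=0$ and $\delta r(\omega_l)\ne1$ for $l=0,\dots,k$.*
2. *The set $\mathcal D$ has at most $\lfloor N/2\rfloor$ connected components.*
3. *For every $N\ge2$ there are a strongly connected $\mathcal G_1$ with positive edge weights and nodes $u,v$ such that, with $q_{uv}=1$ and $q_{vu}=0$, the set $\mathcal D$ has exactly $\lfloor N/2\rfloor$ components.*

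*Proof of 1.* By (3), $\bar L(\delta)$ has an eigenvalue on the imaginary axis exactly when $\delta r(\omega_l)=1$ for some $l$. Suppose it has none. Its eigenvalues with negative real part correspond to the zeros of $1-\delta B/A$ in $\Re s>0$. By the argument principle, their number is the winding number about $1$ of the curve $\delta r(\omega)$, $-\infty\le\omega\le\infty$.

Compute this number from the signed crossings of the ray $(1,\infty)$. If $\delta r(\omega_l)>1$ and $l\ge1$, each of $\pm\omega_l$ contributes $(\sigma_l-\sigma_{l-1})/2$. If $\delta r(0)>1$, the frequency zero contributes $\sigma_0$. The total is $\nu(\delta)$.

*Proof of 2.* The set $\mathcal D$ contains $0$ and is open in $[0,\infty)$. It is bounded because the trace of $L(\delta)$ tends to $-\infty$.

Count $\omega_0$ once and each positive $\omega_l$ with its multiplicity. This gives at most $N-1$ frequencies. Every positive endpoint $\delta$ of a component uses at least one frequency with $\delta r(\omega_l)=1$, and different endpoints use different frequencies. An endpoint shared by two components uses at least two. Indeed, a single frequency counted once has $\sigma_l\ne\sigma_{l-1}$ and would make $\nu$ jump. If there are $M$ components, then $2M-1\le N-1$.

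*Proof of 3.* The cases $N=2,3$ are immediate. For $N=2m+2$ with $m\ge1$, Lemma 2 in Appendix A supplies $m+1$ stable values of $\delta$. They are separated by values at which some eigenvalue has negative real part.

For $N=2m+3$, add a node $z$ with $a_{zu}=1$. This only adds the eigenvalue $1$. A sufficiently small weight $a_{uz}>0$ then restores strong connectivity and preserves the behavior at those finitely many values of $\delta$. In both cases, Statement 2 shows that there are no further components. ∎

**Remark 1.** Theorem 1 contains Theorems 1–3 of [1]. The term $l=0$ is the only odd term that can occur in $\nu$, which gives the necessary condition $\delta r(0)<1$. The sum is empty for $\delta<\delta^*=1/\max_l r(\omega_l)$, which gives the sufficient condition. Statement 1 is a form of the Nyquist criterion. Bounds like Statement 2 are known for general polynomial pencils [9].

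**Example 1.** Take the nodes $u,v,1,2$ with $a_{u1}=32$, $a_{12}=a_{2u}=7$ and $a_{vu}=5$. Add the edge $(u,v)$ with weight $-\delta$. Then
$$\det(sI+\bar L(\delta))=s^3+(51-\delta)s^2+(727-14\delta)s+2485-49\delta .$$
The Routh–Hurwitz conditions reduce to $\delta<355/7$ and $14\delta^2-1392\delta+34592>0$. Hence
$$\mathcal D=\Big[0,\tfrac{348-4\sqrt2}{7}\Big)\cup\Big(\tfrac{348+4\sqrt2}{7},\tfrac{355}{7}\Big).$$
The sufficient condition of [1] misses the second interval, while its necessary condition holds throughout the gap. △

### 3.2. Robust stability with multiple negative weights

Extensions have no effect on the stability of an undirected graph. For directed graphs they can matter, which leads to the following question.

**Question 2.** Which strongly connected signed graphs are robustly stable, and how much negative weight can be added without losing this property?

**Theorem 2.** *Let $\mathcal G$ be a stable, strongly connected signed graph. Let $p^TL=0$ and $p^T\mathbf 1=1$. The following statements are equivalent.*

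1. *$\mathcal G$ is robustly stable.*
2. *Every extension in which all the $\mathcal K_j$ are directed cycles is stable.*
3. *$p>0$, and $H=\operatorname{diag}(p)L+L^T\operatorname{diag}(p)$ is positive semidefinite.*

*Proof.* For real $y$ we have $y^THy=E_p(y)$. Thus Statement 3 implies Statement 1 by Lemma 1. Clearly Statement 1 implies Statement 2.

Assume Statement 2. Lemma 3 in Appendix B shows that $p\ge0$ and that $H$ is positive semidefinite. Suppose that $p$ has a zero entry. By strong connectivity there is an edge $(j,k)$ with $p_j>0$ and $p_k=0$. Then $[H]_{kk}=0$ and $[H]_{jk}=-p_ja_{jk}\ne0$, which contradicts semidefiniteness. ∎

**Remark 2.** The new implication is the necessity of Statement 3. Destabilizing a system by an element with a prescribed response at one complex frequency is a familiar device in converse small-gain and passivity theorems [11, 12]. For general matrices, however, diagonal scaling tests can be conservative once there are more than three blocks [11]. Here the relation $L\mathbf 1=0$ makes the test exact for every $N$, and directed cycles suffice as destabilizing elements.

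We now derive thresholds. Let $\mathcal G_1$ be definite, with Laplacian $L_1$ and left null vector $\pi>0$. It may itself contain negative edges. The row space of $L_1$ is $\mathbf 1^\perp$. Hence, for each ordered pair $f=(u,v)$ of distinct nodes, there is a unique $g^f$ with
$$(g^f)^TL_1=\pi_u(\mathbf e_u-\mathbf e_v)^T,\qquad g^f_u=0.\tag{4}$$
Put
$$H_1=\operatorname{diag}(\pi)L_1+L_1^T\operatorname{diag}(\pi),\qquad X_f=\pi_u\Delta_f-\operatorname{diag}(g^f)L_1.$$
Both matrices have zero row and column sums. Define
$$\rho_f=\max_{0\ne y\perp\mathbf 1}\frac{y^T(X_f+X_f^T)y}{y^TH_1y}.\tag{5}$$
This is the largest eigenvalue of a symmetric definite pencil, so no search over frequencies is involved. We write $u_f$ for the first node of $f$.

**Theorem 3.** *Let $\mathcal G_1$ be definite.*

1. *For every $f$ we have $\rho_f>0$ and $p^f:=\pi+g^f/\rho_f\ge0$. The graph with Laplacian $L_1-\delta\Delta_f$ is robustly stable if $0\le\delta<1/\rho_f$. It is not robustly stable if $\delta>1/\rho_f$.*
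2. *Let $\mathcal F$ be any set of ordered pairs of distinct nodes. Let $\mathcal G$ have Laplacian $L=L_1-\sum_{f\in\mathcal F}\delta_f\Delta_f$ with $\delta_f\ge0$. Then $\mathcal G$ is definite, and hence robustly stable, if the nonnegative matrix*
$$[K]_{fh}=\delta_f\rho_f\,p^h_{u_f}/\pi_{u_f},\qquad f,h\in\mathcal F,$$
*has spectral radius less than one.*
3. *If $\mathcal G_1$ is strongly connected with positive edge weights, the condition in Statement 2 holds whenever*
$$\sum_{f\in\mathcal F}\delta_f\rho_f<1.\tag{6}$$

*Proof of 1.* Put $L(\delta)=L_1-\delta\Delta_f$ and $p(\delta)=\pi+\delta g^f$. By (4), $p(\delta)^TL(\delta)=0$ and
$$\operatorname{diag}(p(\delta))L(\delta)=\operatorname{diag}(\pi)L_1-\delta X_f.$$
Thus the form $E_{p(\delta)}$ of the perturbed graph is positive on nonconstant vectors if $\delta\rho_f<1$. It takes a negative value if $\delta\rho_f>1$.

On the interval $\{\delta\ge0:\delta\rho_f<1\}$ we have
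$$2p_j(\delta)[L(\delta)]_{jj}=E_{p(\delta)}(\mathbf e_j)>0,$$
so no entry of $p(\delta)$ vanishes there. Since $p(0)>0$, it follows that $p(\delta)>0$ on this interval. The perturbed graph is therefore definite, and Lemma 1 applies. The trace of $L(\delta)$ is negative for large $\delta$, so the interval is bounded and $\rho_f>0$. Letting $\delta\uparrow1/\rho_f$ shows that $p^f\ge0$ and that the form at $\delta=1/\rho_f$ is nonnegative.

Now let $\delta>1/\rho_f$. We may assume that $L(\delta)$ is stable. Its normalized left null vector is then $\kappa p(\delta)$ for some $\kappa\ne0$. If $\kappa<0$, its entry $\kappa\pi_{u_f}$ is negative. If $\kappa>0$, its form takes a negative value. In either case Lemma 3 gives an unstable extension.

*Proof of 2.* Let $\alpha_f=\delta_f\rho_f$ and $t=(I-K)^{-1}\alpha\ge0$. Put $p=\pi+\sum_ht_hp^h$, so that $p>0$. Then
$$\alpha_f\,p_{u_f}/\pi_{u_f}=\alpha_f+[Kt]_f=t_f.$$
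Since $p^f_{u_f}=\pi_{u_f}$, this says that $\delta_fp_{u_f}=t_fp^f_{u_f}/\rho_f$. Only row $u_f$ of $\Delta_f$ is nonzero, and therefore
$$\operatorname{diag}(p)L=\operatorname{diag}(\pi)L_1+\sum_ft_f\operatorname{diag}(p^f)\big(L_1-\Delta_f/\rho_f\big).$$
Every term on the right has zero column sums and a nonnegative quadratic form. The form of the first term is positive on nonconstant vectors. Hence $p^TL=0$ and $\mathcal G$ is definite.

*Proof of 3.* Let $h=(u,v)$. Deleting row and column $u$ from $L_1$ leaves a nonsingular M-matrix, whose inverse is nonnegative. So (4) gives $g^h\le0$, and thus $p^h\le\pi$. Every column sum of $K$ is then at most $\sum_f\delta_f\rho_f$. ∎

**Remark 3.** By Statement 1, $1/\rho_f$ is exactly the infimum, over all extensions of $\mathcal G_1$, of the bound $\delta^*$ of [1] for the edge $f$. For robust stability, the constant $1$ in (6) cannot be increased on any graph.

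### 3.3. A cut condition with the optimal constant

We return to ordinary stability. Let $\mathcal G$ be a signed graph whose positive edges form a strongly connected graph $\mathcal G^+$ on $\mathcal V$. Let $\pi>0$ be a left null vector of the Laplacian of $\mathcal G^+$. Define the positive and negative *fluxes*
$$w_{jk}=\pi_j(a_{jk})_+,\qquad d_{jk}=\pi_j(-a_{jk})_+ .$$
For $S\subseteq\mathcal V$, let $w(S)$ and $d(S)$ be their sums over $j\in S$, $k\notin S$. The choice of $\pi$ gives $w(S)=w(\mathcal V\setminus S)$. Put
$$\eta=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{d(S)+d(\mathcal V\setminus S)}{w(S)}.$$

**Question 3.** How small must $\eta$ be to guarantee stability?

**Theorem 4.** *Let $\mathcal G^+$ be strongly connected. If*
$$N\eta\le1-e^{-2},\tag{7}$$
*then $\mathcal G$ is definite, and in particular stable. For every $\beta>1-e^{-2}$ there is a graph with strongly connected positive part, exactly one negative edge and $N\eta<\beta$ whose Laplacian has an eigenvalue with negative real part.*

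*Proof.* Assume (7). The case $\eta=0$ is trivial, so let $\eta>0$. Take a real $p\neq0$ with $p^TL=0$ and put $z_j=p_j/\pi_j$. Scale $p$ and relabel the nodes so that $1=z_1\ge\dots\ge z_N\ge-1$.

Applying $p^TL$ to the indicator vector of $S=\{1,\dots,l\}$, where $l<N$, gives
$$\sum_{j\in S,\,k\notin S}z_j(w_{jk}-d_{jk})=\sum_{j\notin S,\,k\in S}z_j(w_{jk}-d_{jk}).$$
The left side is at least $z_lw(S)-d(S)$. The right side is at most $z_{l+1}w(S)+d(\mathcal V\setminus S)$. Hence $z_l-z_{l+1}\le\eta$, and $z_j\ge1-(j-1)\eta>0$ for all $j$. In particular $p>0$. Moreover, $\Lambda=\sum_j1/z_j$ satisfies
$$\eta\Lambda\le\sum_{l=0}^{N-1}\frac{\eta}{1-l\eta}<\int_0^{N\eta}\frac{dt}{1-t}\le2.\tag{8}$$

Fix $y\in\mathbb R^N$. Take $\phi$ from Lemma 4 in Appendix C, and let $S_t=\{j:\phi_j\le t\}$. Then
$$\begin{aligned}
\sum_{j,k}z_jw_{jk}(y_k-y_j)_+^2&\ge\sum_{j,k}w_{jk}(\phi_k-\phi_j)_+=\int_{\mathbb R}w(S_t)\,dt\\
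&\ge\frac1\eta\int_{\mathbb R}\big(d(S_t)+d(\mathcal V\setminus S_t)\big)\,dt\\
&=\frac1\eta\sum_{j,k}d_{jk}|\phi_j-\phi_k|\ \ge\ \frac1{\eta\Lambda}\sum_{j,k}d_{jk}(y_j-y_k)^2.
\end{aligned}$$
Add the same inequality for $-y$, and use $z_j\le1$ on the negative edges. This yields
$$E_p(y)\ge\Big(1-\frac{\eta\Lambda}{2}\Big)\sum_{j,k}z_jw_{jk}(y_j-y_k)^2.$$
By (8) and the strong connectivity of $\mathcal G^+$, the graph is definite.

We now prove optimality. Choose $b$ with $1-e^{-2}<b<\min(1,\beta)$. Take the path $0,1,\dots,n$, where $n\ge2$, with weight one in both directions. Add the edge $(0,n)$ with weight $-b/n$. The equations $p^TL=0$ are equivalent to $p_k-p_{k+1}=bp_0/n$ for $0\le k<n$. So the left kernel is spanned by the positive vector $p_k=1-bk/n$, and
$$E_p(y)=\sum_{k=0}^{n-1}(p_k+p_{k+1})(y_{k+1}-y_k)^2-\frac bn(y_n-y_0)^2.$$
Choose $y_{k+1}-y_k=1/(p_k+p_{k+1})$ and put $Y=y_n-y_0$. Then $E_p(y)=Y(1-bY/n)$. As $n\to\infty$,
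$$\frac{bY}{n}\longrightarrow-\frac12\ln(1-b)>1.$$
Fix $n$ with $E_p(y)<0$. By Lemma 3, some extension has a Laplacian $L'$ with an eigenvalue of negative real part. Let $n'$ be the number of nodes it adds.

It remains to make $n'$ negligible compared with $N$. Subdivide each of the $n$ links of the path into $M$ links. Give a path edge the weight $M$ if it leaves an old node, and $M/\epsilon$ if it leaves a new node. Call the resulting Laplacian $L_\epsilon$.

Multiply the rows of $sI+L_\epsilon$ at the new nodes by $\epsilon$, and let $\epsilon\to0$. In the limiting matrix these rows impose linear interpolation along each subdivided link. The Schur complement on the old nodes is therefore $sI+L'$. Thus the rescaled characteristic polynomials converge coefficientwise to a nonzero multiple of $\det(sI+L')$. By Hurwitz's theorem, $L_\epsilon$ has an eigenvalue with negative real part when $\epsilon$ is small.

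In this graph we can take $\pi=1$ at the old path nodes and $\pi=\epsilon$ at the new ones. Every path edge then has flux $M$, and the negative edge has flux $b/n$. A cut separating $0$ from $n$ also cuts the path, so $\eta\le b/(nM)$. Since $N=nM+1+n'$, we obtain $N\eta<\beta$ for large $M$. ∎

## 4. Application

Consider the opinion dynamics $\dot x=-Lx$ for $N$ agents on a directed ring, each following its successor with weight one. Suppose that agent $u$ also reacts to agent $v$ with weight $-\delta$, where $v$ is $\ell$ steps ahead and $1\le\ell\le N-1$.

Here $\pi=\mathbf 1$. The vector $p(\delta)$ equals $1$ at the tails of the $\ell$ ring edges from $u$ to $v$, and $1-\delta$ at the other nodes. For $\delta<1$, the minimum of $E_{p(\delta)}(y)$ subject to $y_u-y_v=1$ is
$$\frac1\ell+\frac{1-\delta}{N-\ell}-\delta.$$
It follows that $\rho_{(u,v)}=\ell(N-\ell+1)/N$. By Theorem 3, any collection of antagonistic links with lengths $\ell_f$ and magnitudes $\delta_f$ preserves consensus if
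$$\sum_f\delta_f\,\ell_f(N-\ell_f+1)<N.$$
The conclusion also holds in every extension of the ring.

For $N=3$ and $\ell=2$, the reduced characteristic polynomial is $s^2+(3-\delta)s+3-\delta$. The isolated triangle thus tolerates every $\delta<3$, whereas $1/\rho_{(u,v)}=3/4$. For each $\delta\in(3/4,3)$, the three agents reach consensus on their own, but attaching suitable purely cooperative cycles destroys it.

## 5. Conclusion

For one perturbed pair of nodes in a stable graph, we have described all admissible magnitudes and found the largest possible number of intervals they form. For strongly connected graphs with any number of negative edges, we have characterized stability under all cooperative extensions. For definite graphs, this gives exact single-edge thresholds and a rule for combining them. When the positive part is strongly connected, a cut condition with the optimal constant $1-e^{-2}$ guarantees stability.

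For ordinary stability of one fixed graph with many negative edges, our conditions are only sufficient. Robust stability without strong connectivity is not characterized here.

## Appendix A

The following lemma is used in Theorem 1. Its first step builds a classical conditionally stable feedback loop. Its second step obtains positive weights from a dominant slow mode, an idea familiar from phase-type distributions [13].

**Lemma 2.** *For every $m\ge1$ there are a strongly connected graph on $2m+2$ nodes with positive edge weights and Laplacian $L_1$, a pair $(u,v)$, and numbers $0<\delta_0<\dots<\delta_{2m}$ with the following property. The matrix $L_1-\delta_l\Delta_{uv}$ is stable for even $l$, and has an eigenvalue with negative real part for odd $l$.*

*Proof. Step 1: a polynomial pencil.* For $R>2$, put
$$A_0(s)=(s+1)\prod_{l=1}^m(s+R^{2l-2})^2,\qquad B_0(s)=\prod_{l=1}^m(s+R^{2l-1})(s+2R^{2l-1}).$$
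Let $F(\omega)=B_0(\mathrm i\omega)/A_0(\mathrm i\omega)$, and let $\theta(\omega)$ be its continuous argument with $\theta(0)=0$. Pairing the factors with the same index $l$ shows that $|F|$ decreases strictly to zero on $[0,\infty)$.

Suppose that $\omega_c>0$ and that $\theta(\omega_c)$ is not an odd multiple of $\pi$. Put $t=1/|F(\omega_c)|$. On $[0,\omega_c]$ we have $1+tF=tF\,(1+1/(tF))$, and the last factor has positive real part. On $[\omega_c,\infty]$ the function $1+tF$ itself has positive real part. The increment of $\arg(1+tF)$ over $[0,\infty]$ is therefore a multiple of $2\pi$ that differs from $\theta(\omega_c)$ by less than $\pi$.

By the argument principle, all zeros of $A_0+tB_0$ lie in $\Re s<0$ if $|\theta(\omega_c)|<\pi$. Otherwise some zero lies in $\Re s>0$.

For $0\le l\le2m-1$, as $R\to\infty$, the angle $\theta(R^{l+1/2})$ tends to $-3\pi/2$ for even $l$ and to $-\pi/2$ for odd $l$. Fix a large $R$, and put $t_0=0$ and $t_{l+1}=1/|F(R^{l+1/2})|$. Then $t_0<\dots<t_{2m}$. The polynomial $A_0+t_lB_0$ has all zeros in $\Re s<0$ for even $l$, and a zero in $\Re s>0$ for odd $l$.

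*Step 2: realization by a graph.* The polynomials $A_0$ and $B_0$ are coprime, and $B_0$ has simple zeros. Hence
$$\frac{A_0(s)}{B_0(s)}=s+\kappa+\sum_{j=1}^{2m}\frac{\gamma_j}{s+c_j},\qquad0<c_1<\dots<c_{2m},\quad\gamma_j\ne0.$$
Take the nodes $u,v,1,\dots,2m$ and put $\epsilon=c_1/(2m)$. Set
$$a_{vu}=b,\qquad a_{1u}=\epsilon,\qquad a_{1j}=\epsilon,\quad a_{ju}=c_j\quad(j\ge2).$$
The weights $b$, $a_{uj}$ and $a_{uv}$ are chosen below. There are no other edges.

Let $L=L_1-\delta\Delta_{uv}$. Solve $(sI+L)x=0$ in all rows except $u$, with $x_u=1$. Writing $\epsilon_j=\epsilon/(c_j-c_1)$ for $j\ge2$, we find
$$\frac{1-x_v}{s}=\frac1{s+b},\qquad\frac{1-x_j}{s}=\frac1{s+c_j}\quad(j\ge2),$$
$$\frac{1-x_1}{s}=\frac{1+\sum_{j\ge2}\epsilon_j}{s+c_1}-\sum_{j\ge2}\frac{\epsilon_j}{s+c_j}.$$
Put $h_j=\gamma_j/(b-c_j)$ and choose
$$a_{u1}=\frac{h_1}{1+\sum_{j\ge2}\epsilon_j},\qquad a_{uj}=h_j+\epsilon_ja_{u1}\quad(j\ge2).$$
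Let $b$ approach $c_1$ from the side on which $h_1>0$. Then $h_1\to+\infty$ while the other $h_j$ stay bounded. We can therefore fix $b>0$ so that all $a_{uj}$ are positive.

The block of $sI+L$ outside $u$ is triangular, with determinant $(s+b)B_0(s)$. The Schur complement formula gives
$$\begin{aligned}\det(sI+L)&=s(s+b)B_0(s)\Big(1+\sum_j\frac{h_j}{s+c_j}+\frac{a_{uv}-\delta}{s+b}\Big)\\&=s\big(A_0(s)+(C-\delta)B_0(s)\big),\end{aligned}$$
where $C=a_{uv}+b+\sum_jh_j-\kappa$. Choose $a_{uv}>0$ so that $C>t_{2m}$. The graph is strongly connected, and the numbers $\delta_l=C-t_{2m-l}$ have the required property. ∎

## Appendix B

The following lemma is used in Theorems 2, 3 and 4.

**Lemma 3.** *Let the left kernel of the Laplacian $L$ of a signed graph be spanned by a real vector $p$ with $p^T\mathbf 1=1$. Suppose that $p$ has a negative entry, or that $E_p(y)<0$ for some real $y$. Then some extension by directed cycles has a Laplacian eigenvalue with negative real part.*

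*Proof. Step 1.* We find $x\in\mathbb C^N$ such that
$$\Re\big(\bar x_j[Lx]_j\big)<0\quad\text{for every }j.\tag{9}$$
The range of $L$ is $p^\perp$. If $p$ has a negative entry, it has entries of both signs, so some vector $\xi<0$ is orthogonal to $p$. Write $\xi=Lz$. Then $x=\mathbf 1+\epsilon z$ satisfies (9) for small $\epsilon>0$.

Otherwise, put $\gamma=E_p(y)/2<0$ and $\xi_j=\gamma-y_j[Ly]_j$. By (2), $p^T\xi=0$, so $\xi=Lz$ for a real $z$. For $x=\mathbf 1+\mathrm i\epsilon y+\epsilon^2z$ we obtain
$$\Re\big(\bar x_j[Lx]_j\big)=\epsilon^2\gamma+\epsilon^4z_j\xi_j.$$
This gives (9) for small $\epsilon>0$.

*Step 2.* By (9), each $\zeta_j=-[Lx]_j/x_j$ is well defined and has positive real part. Choose $\alpha\in(0,\pi/2)$ with $|\arg\zeta_j|<\alpha$ for all $j$. Then choose $T\in(0,2\pi)$ with
$$\arg(1-e^{-\mathrm iT})=\frac{\pi-T}{2}<-\alpha.$$
For an integer $m\ge1$ and $\varphi\in(\alpha,\pi/2)$, define
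$$h(t)=1-\big(1+te^{\mathrm i\varphi}/m\big)^{-m},\qquad t>0.$$
As $m\to\infty$ and $\varphi\to\pi/2$, we have $h(T)\to1-e^{-\mathrm iT}$. Fix $m$ and $\varphi$ such that $\arg h(T)<-\alpha$.

Since $|1+te^{\mathrm i\varphi}/m|>1$, the function $h$ has positive real part, and its principal argument is continuous. That argument tends to $\varphi>\alpha$ as $t\to0$. It therefore takes every value in $(-\alpha,\alpha)$.

Let $s=\tau e^{\mathrm i\varphi}$, with $\tau>0$ so small that $\zeta_j\ne s$ and $|\arg(\zeta_j-s)|<\alpha$ for all $j$. Then there are $t_j,b_j>0$ with
$$b_jh(t_j)=\zeta_j-s.$$

*Step 3.* At each node $j$, attach the cycle $j\to j_m\to\dots\to j_1\to j$. Give its first edge the weight $b_j$ and its other edges the weight $c_j=m\tau/t_j$. Let $L'$ be the resulting Laplacian, and extend $x$ by
$$x_{j_l}=(1+s/c_j)^{-l}x_j.$$
Then $(sI+L')x$ vanishes at every new node. At $j\in\mathcal V$ it equals $(s-\zeta_j+b_jh(t_j))x_j=0$. Hence $-s$ is an eigenvalue of $L'$, and $\Re(-s)<0$. ∎

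## Appendix C

The following lemma is used in Theorem 4.

**Lemma 4.** *Let $y,z\in\mathbb R^N$ with $z>0$, and put $\Lambda=\sum_j1/z_j$. There is $\phi\in\mathbb R^N$ such that*
$$\frac{(y_k-y_j)^2}{\Lambda}\le\phi_k-\phi_j\le z_j(y_k-y_j)^2\qquad\text{whenever }y_j\le y_k.$$

*Proof.* A finite system of constraints $\phi_k-\phi_j\le\ell$, one for each arc $j\to k$ of length $\ell$ in a directed multigraph, is solvable if and only if no simple directed cycle has negative length [14, Section 24.4].

Here each pair $j\ne k$ with $y_j\le y_k$ gives two arcs. The ascending arc $j\to k$ has length $z_j(y_k-y_j)^2$. The descending arc $k\to j$ has length $-(y_k-y_j)^2/\Lambda$.

Along a simple cycle, the total ascent $U$ of $y$ equals its total descent. The ascending arcs have distinct tails, so by the Cauchy–Schwarz inequality their total length is at least $U^2/\Lambda$. The squares of the individual descents sum to at most $U^2$, so the descending arcs have total length at least $-U^2/\Lambda$. Every simple cycle therefore has nonnegative length. ∎
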